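# Distributionally Robust Optimization under Moment Uncertainty with Arbitrarily Dependent Bounded Data

Claude

*Autonomous unpublished manuscript*

The data-driven guarantee of Delage and Ye (2010) requires independent and identically distributed samples from a bounded set. To certify the second moment matrix within a factor $1+\epsilon$, it uses on the order of $\hat R^4/\epsilon^2$ samples, where $\hat R\ge\sqrt m$ is the radius of the $m$-dimensional support in the metric of the sample covariance. In this paper, we remove both independence and identical distribution while lowering the sample size. For any sequence in a known convex body, the same distributional set contains the average conditional distribution of the data, with confidence $1-\delta$, after $O(\hat R^2(m+\ln(1/\delta))/\epsilon^2)$ samples. The mean radius grows by at most a logarithmic factor. When the average conditional moments are within a factor $\rho\le m$ of a non-random matrix, the term $m$ falls to $\rho\ln(2m/\rho)$. On the cross-polytope, and for small $\epsilon$ and $\delta$, we show that these sample sizes are optimal for this set up to an absolute constant. For box supports, as in portfolio selection, we reduce the cost of arbitrary dependence to a polylogarithmic factor.

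*Subject classifications:* Programming: stochastic. Statistics: estimation. Finance: portfolio.

## 1. Introduction

Many decisions must be taken before the parameters that determine their cost are observed. Given a cost $h(x,\xi)$, a feasible set $\mathcal X$, and a set $\mathcal D$ of plausible distributions for $\xi\in\mathbb R^m$, one can follow Scarf (1958) and solve the Distributionally Robust Stochastic Program

$$\text{(DRSP)}\qquad \underset{x\in\mathcal X}{\text{minimize}}\quad \Psi(x):=\sup_{F\in\mathcal D}\mathbb E_F[h(x,\xi)] .$$

Suppose that $M$ samples from a known set $\mathcal S$ have mean $\hat\mu$ and covariance matrix $\hat\Sigma=M^{-1}\sum_i(\xi_i-\hat\mu)(\xi_i-\hat\mu)^{\mathsf T}$. Delage and Ye (2010) proposed the set $\mathcal D_1(\mathcal S,\hat\mu,\hat\Sigma,\gamma_1,\gamma_2)$ of distributions on $\mathcal S$ that satisfy

$$(\mathbb E[\xi]-\hat\mu)^{\mathsf T}\hat\Sigma^{-1}(\mathbb E[\xi]-\hat\mu)\le\gamma_1 ,\tag{1a}$$

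$$\mathbb E[(\xi-\hat\mu)(\xi-\hat\mu)^{\mathsf T}]\preceq\gamma_2\hat\Sigma .\tag{1b}$$

Their Theorem 3 states that the resulting DRSP is tractable, and that its value bounds the true expected cost with probability $1-\delta$. Writing $\hat R=\sup_{\xi\in\mathcal S}\|\hat\Sigma^{-1/2}(\xi-\hat\mu)\|$, it requires $M$ to exceed a multiple of $\hat R^4\ln(4/\delta)$, and its parameters obey

$$\gamma_1\ge\frac{2\hat R^2\ln(2/\delta)}{M},\qquad \gamma_2-1\ge\hat R^2\sqrt{\frac{\ln(4/\delta)}{M}} .\tag{2}$$

It also requires independent and identically distributed (i.i.d.) samples. Asset returns cluster in volatility, and demand reacts to earlier decisions, so this condition often fails.

Later calibrations of moment sets have mostly kept the i.i.d. model. In So (2011), bounded support is replaced by a moment growth condition, and in Coppens and Patrinos (2021) matrix concentration is applied to bounded disturbances. The matrix Chernoff bound of Tropp (2012) and the fourth moment bound of Oliveira (2016) give sharp lower tails for independent data. Dependent data have been treated with other distributional sets, for instance in Duchi et al. (2021) and in Fang et al. (2026).

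The closest tools for dependent data are matrix martingale inequalities, as in Tropp (2011) and in Howard et al. (2020), and covering arguments, as in Simchowitz et al. (2018). The former measure errors in a metric fixed before the data are seen, whereas Constraint (1b) uses the metric of $\hat\Sigma$. The latter pay for a net in $m$ dimensions. Table 1 shows what these tools yield, although we have not seen those consequences stated for $\mathcal D_1$.

**Table 1.** Order of the sample size for $\gamma_2=1+\epsilon$, in units of $\hat R^2/\epsilon^2$, with $t=\ln(5/\delta)$.

| Data in a known convex body | Delage and Ye | Existing tools | This paper |
|---|---|---|---|
| i.i.d. | $\hat R^2t$ | $\ln m+t$ | $\ln m+t$ |
| Moments predictable within $\rho\le m$ | not covered | $\min\{\rho(\ln m+t),\,m\ln M+t\}$ | $\rho\ln(2m/\rho)+t$ |
| Arbitrary | not covered | $\min\{m(\ln m+t),\,m\ln M+t\}$ | $m+t$ |
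| Arbitrary, in a box | not covered | as above | $\ln(2m)\ln^3M+t\ln M$ |

This paper makes two main contributions. First, after describing the data model in Section 2, we prove in Section 3 a guarantee for $\mathcal D_1$ under arbitrary dependence (Theorem 2). It concerns the average conditional distribution of the samples, which is the true distribution in the i.i.d. case. The key step is a new inequality obtained from symmetric tensor powers. Second, we prove that each of the first three rows of Table 1 is optimal on the cross-polytope, with the first row read as the case $\rho=1$ (Theorem 3). Thus the known i.i.d. order, which we recover but do not improve, does not survive dependence. Finally, Section 4 derives the last row and applies it to portfolio selection.

## 2. Robust Stochastic Programming with Dependent Data

We allow each observation to depend on the past in any way.

ASSUMPTION 1. *The set $\mathcal S\subset\mathbb R^m$ is convex and compact, with non-empty interior. The vectors $\xi_1,\dots,\xi_M$ take values in $\mathcal S$ and are adapted to a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_M$.*

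Let $F_i$ be the distribution of $\xi_i$ given $\mathcal F_{i-1}$, and let $\mathbb E_{i-1}$ be the corresponding conditional expectation. Our target is

$$\bar F=\frac1M\sum_{i=1}^MF_i ,$$

whose mean we denote by $\bar\mu$. For each fixed $x$, the quantity $\mathbb E_{\bar F}[h(x,\xi)]$ is the average expected cost of $x$ over the environments that produced the data.

### 2.1. Two Measures of Difficulty

Put $d=m+1$, $z=(1,\xi)\in\mathbb R^d$, and

$$\hat A=\frac1M\sum_{i=1}^Mz_iz_i^{\mathsf T},\qquad \bar A=\mathbb E_{\bar F}[zz^{\mathsf T}],\qquad \|v\|_{\mathcal S}=\max_{\xi\in\mathcal S}|v^{\mathsf T}z| .$$

Let $\hat L=1+\hat R^2$, with $\hat L=\infty$ if $\hat\Sigma$ is singular. Since $z^{\mathsf T}\hat A^{-1}z=1+(\xi-\hat\mu)^{\mathsf T}\hat\Sigma^{-1}(\xi-\hat\mu)$, averaging over the samples shows that $\hat R^2\ge m$, and the Cauchy–Schwarz inequality gives

$$\|v\|_{\mathcal S}^2\le\hat L\,v^{\mathsf T}\hat Av .\tag{3}$$

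Testing with $v=(-w^{\mathsf T}\hat\mu,w)$ shows that $\bar A\preceq\gamma_2\hat A$ implies Constraint (1b) for $\bar F$.

Our first parameter measures how far the support is from being round.

DEFINITION 1. Let $\kappa\in[1,d]$ be any number for which some matrix $E_{\mathcal S}\succ0$ satisfies

$$\|v\|_{\mathcal S}^2\le v^{\mathsf T}E_{\mathcal S}v\le\kappa\|v\|_{\mathcal S}^2\qquad\forall v\in\mathbb R^d .\tag{4}$$

By the theorem of John (1948), every origin-symmetric convex body $\mathcal K\subset\mathbb R^d$ admits a centered ellipsoid $\mathcal E$ with $\mathcal K\subseteq\mathcal E\subseteq\sqrt d\,\mathcal K$. Applied to the convex hull of $\{\pm z:\xi\in\mathcal S\}$, it shows that $\kappa=d$ is always admissible.

Our second parameter measures how far the conditional moments are from being non-random.

ASSUMPTION 2. *Either $\rho=\infty$, in which case nothing is assumed, or $1\le\rho<\infty$ and there is a non-random $A_0\succ0$ such that $\bar A\preceq A_0\preceq\rho\bar A$ almost surely.*

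Neither $A_0$ nor $E_{\mathcal S}$ needs to be known to the decision maker.

### 2.2. Complexity of the DRSP

Since we keep the set $\mathcal D_1$, we also keep its computational properties.

LEMMA 1. *(Delage and Ye (2010), Proposition 2) Let $\mathcal S$ and $\mathcal X$ be convex and compact, with polynomial-time separation oracles. Let $h$ be the maximum of $K$ continuous functions, each convex in $x$ and concave in $\xi$, whose values, sub-gradients in $x$, and super-gradients in $\xi$ are available in polynomial time. Given $\hat\Sigma\succ0$, $\gamma_1\ge0$, and $\gamma_2\ge1$, the DRSP under $\mathcal D_1$ can be solved to precision $\eta$ in time polynomial in $\ln(1/\eta)$ and the size of the problem.*

### 2.3. Examples

EXAMPLE 1. **Independent Samples.** If the samples are independent, whether or not they are identically distributed, then $\bar A$ is non-random under the natural filtration. One can take $\rho=1$. (If $\bar A$ is singular, then so is $\hat\Sigma$, and the sample size conditions below are never met.)

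EXAMPLE 2. **Stochastic Volatility.** Suppose that the conditional mean is a constant $\mu$ and that every conditional covariance matrix lies between $\Sigma_-\succ0$ and $\rho\Sigma_-$. Then Assumption 2 holds, with $A_0$ the moment matrix of mean $\mu$ and covariance $\rho\Sigma_-$.

EXAMPLE 3. **Decision-Dependent Data.** If $F_i$ reacts to earlier decisions in an unknown way, one can always take $\rho=\infty$ and $\kappa=d$. If $\mathcal S$ is an ellipsoid, one can take $\kappa=2$. Indeed, for the unit ball $\|(v_0,w)\|_{\mathcal S}=|v_0|+\|w\|$, so that $E_{\mathcal S}=2I$ satisfies (4).

## 3. Moment Uncertainty under Dependence

For an integer $N\ge1$, define

$$k_N=\ln\binom{N+d}{N}\le N\ln\frac{e(N+d)}{N} .$$

This quantity increases with $N$, from $k_1=\ln(m+2)$ to $k_d\le d\ln4$.

### 3.1. New Confidence Region for the Second Moment Matrix

We will apply the trace-exponential supermartingale of Tropp (2011) to symmetric tensor powers of the data, with a power that depends on the direction being tested. Symmetric powers are a familiar way to tighten spectral relaxations, as in Doherty et al. (2004) and in Hastings (2020). Here they play the role that Gaussian smoothing plays in Oliveira (2016), without adding any noise to the quadratic form. The combination with John's ellipsoid is suggested by its use in Bubeck et al. (2012).

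THEOREM 1. *Let Assumption 1 hold, and let $E\succ0$ be a non-random matrix with $z^{\mathsf T}E^{-1}z\le1$ on $\mathcal S$. Fix an integer $N\ge1$, $\lambda\in(0,1)$, and $t>0$. With probability at least $1-e^{-t}$, every $v\in\mathbb R^d$ satisfies*

$$(1-\lambda)\,v^{\mathsf T}\bar Av\le v^{\mathsf T}\hat Av+\frac{k_N+t}{\lambda M}\max\Big\{\|v\|_{\mathcal S}^2,\ \frac{v^{\mathsf T}Ev}{N}\Big\} .\tag{5}$$

*Proof:* After replacing $z$ by $E^{-1/2}z$, we may assume that $E=I$ and $0<\|z\|\le1$. By homogeneity, it suffices to treat unit vectors $v$.

Fix $n\in\{1,\dots,N\}$. Let $\mathcal H_n$ be the space of symmetric tensors in $(\mathbb R^d)^{\otimes n}$, whose dimension is $D_n=\binom{n+d-1}{n}$. The operator

$$X(z)=\sum_{j=1}^nI^{\otimes(j-1)}\otimes zz^{\mathsf T}\otimes I^{\otimes(n-j)}$$

leaves $\mathcal H_n$ invariant, and we regard it as an operator on that space. Its summands commute, so $e^{-\lambda X(z)}=(e^{-\lambda zz^{\mathsf T}})^{\otimes n}$. Moreover,

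$$e^{-\lambda zz^{\mathsf T}}=I-c(z)zz^{\mathsf T},\qquad c(z)=\frac{1-e^{-\lambda\|z\|^2}}{\|z\|^2}\in[\lambda(1-\lambda/2),\ \lambda] .$$

The unit vector $v^{\otimes n}\in\mathcal H_n$ therefore satisfies

$$\langle v^{\otimes n},X(z)v^{\otimes n}\rangle=n(v^{\mathsf T}z)^2,\qquad \langle v^{\otimes n},e^{-\lambda X(z)}v^{\otimes n}\rangle=\big(1-c(z)(v^{\mathsf T}z)^2\big)^n .\tag{6}$$

Let $Y_i=\mathbb E_{i-1}[e^{-\lambda X(z_i)}]\succ0$ and $H_j=\sum_{i\le j}(-\lambda X(z_i)-\ln Y_i)$. The theorem of Lieb (1973) states that $Y\mapsto\operatorname{tr}\exp(H+\ln Y)$ is concave on positive definite matrices for each symmetric $H$. By Jensen's inequality,

$$\mathbb E_{j-1}[\operatorname{tr}e^{H_j}]\le\operatorname{tr}\exp(H_{j-1}-\ln Y_j+\ln Y_j)=\operatorname{tr}e^{H_{j-1}} .$$

Hence $\mathbb E[\operatorname{tr}e^{H_M}]\le D_n$, and the largest eigenvalue of $H_M$ exceeds $k_N+t$ with probability at most $D_ne^{-k_N-t}$. Since $\sum_{n=1}^ND_n<e^{k_N}$, with probability at least $1-e^{-t}$ this happens for no $n\le N$.

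On that event, the inequality $-\ln Y_i\succeq I-Y_i$ and Equation (6) give, for all $n\le N$ and all unit vectors $v$,

$$\sum_{i=1}^M\mathbb E_{i-1}\Big[1-\big(1-c(z_i)(v^{\mathsf T}z_i)^2\big)^n\Big]\le\lambda nM\,v^{\mathsf T}\hat Av+k_N+t .\tag{7}$$

Given $v$, choose $n=\min\{N,\lceil\|v\|_{\mathcal S}^{-2}\rceil\}$, so that $(n-1)\|v\|_{\mathcal S}^2\le1$. For $\xi\in\mathcal S$, the number $y=c(z)(v^{\mathsf T}z)^2$ lies in $[0,1]$ and satisfies $(n-1)y\le\lambda$. Thus

$$1-(1-y)^n\ge ny\Big(1-\frac{(n-1)y}{2}\Big)\ge n\lambda(1-\lambda/2)^2(v^{\mathsf T}z)^2\ge n\lambda(1-\lambda)(v^{\mathsf T}z)^2 .$$

Substitute this in (7), divide by $\lambda nM$, and use $1/n\le\max\{\|v\|_{\mathcal S}^2,1/N\}$. □

REMARK 1. The case $N=1$ is a known type of matrix Chernoff bound. With John's ellipsoid, its error term can be as large as $d(k_1+t)\|v\|_{\mathcal S}^2/(\lambda M)$. The choice $N=d$ replaces $d(k_1+t)$ by $d\ln4+t$.

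### 3.2. A Confidence Region for the Mean

For the mean we rely on the method of mixtures, as used in de la Peña et al. (2009) and in Abbasi-Yadkori et al. (2011). The next lemma is a known form of it, which we prove for completeness.

LEMMA 2. *Let Assumption 1 hold, let $B\succ0$ be non-random, and put $V=M(\hat A+2\bar A)/3$. With probability at least $1-e^{-t}$, every $v=(v_0,w)$ satisfies*

$$M^2\big(w^{\mathsf T}(\hat\mu-\bar\mu)\big)^2\le v^{\mathsf T}(B+V)v\,\Big(d\ln\Big(1+\frac{\operatorname{tr}(B^{-1}V)}{d}\Big)+2t\Big) .$$

*Proof:* We use the inequality $e^{u-u^2/6}\le1+u+u^2/3$ of Delyon (2009). It holds because the derivative of $\ln(1+u+u^2/3)-u+u^2/6$ is $u^3/(9+9u+3u^2)$, which has the sign of $u$.

Let $Z=\sum_i(z_i-\mathbb E_{i-1}[z_i])=(0,M(\hat\mu-\bar\mu))$. Applying the inequality to $u=v^{\mathsf T}z_i$ and conditioning successively gives $\mathbb E[\exp(v^{\mathsf T}Z-v^{\mathsf T}Vv/2)]\le1$. Integrating $v$ against the normal distribution $\mathcal N(0,B^{-1})$ yields

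$$\mathbb E\Big[\exp\big(\tfrac12Z^{\mathsf T}(B+V)^{-1}Z\big)\det(I+B^{-1}V)^{-1/2}\Big]\le1 .$$

The claim follows from Markov's inequality, the Cauchy–Schwarz inequality, and the arithmetic–geometric mean bound on the determinant. □

### 3.3. Data-driven DRSP Optimization

We can now state our main result.

THEOREM 2. *Let Assumptions 1 and 2 hold, and fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Put $N=\lceil\min\{\kappa,\rho\}\rceil$, $t=\ln(5/\delta)$, and*

$$\gamma_1=\frac4M\Big((m+3)\ln\big(1+2\min\{\rho,\hat L\}\big)+2t\Big),\qquad\gamma_2=1+\epsilon .$$

*With probability at least $1-\delta$, the following implication holds. If*

$$M\ge\frac{32\,\hat L\,(k_N+t)}{\epsilon^2},\tag{8}$$

*then $\bar F\in\mathcal D_1(\mathcal S,\hat\mu,\hat\Sigma,\gamma_1,\gamma_2)$. In that case, for any bounded measurable cost, every $x\in\mathcal X$, including every optimal solution of the DRSP under this set, satisfies*

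$$\mathbb E_{\bar F}[h(x,\xi)]\le\Psi(x) .$$

*Under the conditions of Lemma 1, and given these parameters,¹ the DRSP can be solved in polynomial time.*

*Proof:* We use at most five events, each of probability at least $1-e^{-t}=1-\delta/5$. We work on their intersection and assume Condition (8).

STEP 1. This step is needed only when $\rho<\infty$, and it uses two events. Let $L_0=\max_{\mathcal S}z^{\mathsf T}A_0^{-1}z$, attained at $z_*$, and let $v_*=A_0^{-1}z_*$. Both are non-random, and $\|v_*\|_{\mathcal S}=L_0=v_*^{\mathsf T}A_0v_*$.

For adapted $U_i\in[0,1]$, the bound $e^{U_i}\le1+(e-1)U_i$ and Markov's inequality show that, with probability at least $1-e^{-t}$,

$$\sum_iU_i\le(e-1)\sum_i\mathbb E_{i-1}[U_i]+t .$$

First take $U_i=(v_*^{\mathsf T}z_i)^2/L_0^2$. The left side is at least $M/\hat L$ by (3). The conditional means sum to at most $M/L_0$, since $\bar A\preceq A_0$. As $t\le M/(32\hat L)$, we get

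$$L_0\le2\hat L .\tag{9}$$

Next take $U_i=z_i^{\mathsf T}A_0^{-1}z_i/L_0$. Using $\operatorname{tr}(A_0^{-1}\bar A)\le d$ and (9), we get

$$\operatorname{tr}(A_0^{-1}\hat A)\le(e-1)d+L_0t/M\le2d .\tag{10}$$

STEP 2. The third event is that of Theorem 1 with $\lambda=\epsilon/4$. We take $E=E_{\mathcal S}$ if $\kappa\le\rho$, and $E=L_0A_0$ otherwise. Consider any $v$ with $v^{\mathsf T}\bar Av>v^{\mathsf T}\hat Av$.

By (3), $\|v\|_{\mathcal S}^2\le\hat Lv^{\mathsf T}\bar Av$. For the first choice of $E$, (4) gives $v^{\mathsf T}Ev/N\le\|v\|_{\mathcal S}^2$. For the second, Assumption 2 and (9) give $v^{\mathsf T}Ev/N\le2\hat Lv^{\mathsf T}\bar Av$. In both cases the maximum in (5) is at most $2\hat Lv^{\mathsf T}\bar Av$. Therefore

$$v^{\mathsf T}\hat Av\ge\Big(1-\frac\epsilon4-\frac{8\hat L(k_N+t)}{\epsilon M}\Big)v^{\mathsf T}\bar Av\ge\Big(1-\frac\epsilon2\Big)v^{\mathsf T}\bar Av\ge\frac{v^{\mathsf T}\bar Av}{1+\epsilon} .$$

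The final inequality between $v^{\mathsf T}\hat Av$ and $v^{\mathsf T}\bar Av$ is trivial for all other $v$. Thus $\bar A\preceq(1+\epsilon)\hat A$, which gives Constraint (1b). In particular, $V\preceq\frac53M\hat A$.

STEP 3. For the fourth event, apply Lemma 2 for every $j\ge1$, with $B_j=2^{-j}ME_{\mathcal S}/d$ and with $t+j\ln2$ in place of $t$. The failure probabilities sum to $e^{-t}$.

Choose $j$ with $\hat L\le2^j<2\hat L$. By (3) and (4), $B_j\preceq M\hat A$. Since $z^{\mathsf T}E_{\mathcal S}^{-1}z\le1$ on $\mathcal S$, we also have $\operatorname{tr}(B_j^{-1}V)\le2^jd$. Taking $v=(-w^{\mathsf T}\hat\mu,w)$, we obtain for all $w$

$$M\big(w^{\mathsf T}(\hat\mu-\bar\mu)\big)^2\le4\,w^{\mathsf T}\hat\Sigma w\,\big((d+2)\ln(1+2\hat L)+2t\big) .\tag{11}$$

If $\rho<\infty$, the fifth event is that of Lemma 2 with $B=MA_0/\rho$. Here $B\preceq M\bar A\preceq2M\hat A$, and (10) gives $\operatorname{tr}(B^{-1}V)\le4\rho d/3$. Hence (11) also holds with $\rho$ in place of $\hat L$. This proves Constraint (1a).

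Since $\bar F$ is supported on $\mathcal S$, it belongs to $\mathcal D_1$. The remaining claims follow from the definition of $\Psi$ and from Lemma 1. □

The accuracy $\epsilon$ can also be chosen after the data are seen.

COROLLARY 1. *Let Assumptions 1 and 2 hold. When $\hat L<\infty$, put*

$$j=\lceil\log_2\hat L\rceil,\qquad\hat t=\ln\frac{5j(j+1)}{\delta},\qquad\hat\epsilon=\sqrt{\frac{32\cdot2^j(k_N+\hat t)}{M}} .$$

*With probability at least $1-\delta$, if $\hat\epsilon\le1$, then the conclusions of Theorem 2 hold with $(\hat\epsilon,\hat t)$ in place of $(\epsilon,t)$.*

*Proof:* For each fixed $j\ge1$ whose accuracy is at most one, apply Theorem 2 with that accuracy and with failure probability $\delta/(j(j+1))$. These probabilities sum to at most $\delta$, and Condition (8) holds for the observed $j$. □

REMARK 2. Since $\hat R^2\ge m$ and $k_N\le d\ln4$, we have $\hat L(k_N+\hat t)=O(\hat R^4\ln(4/\delta))$. Up to absolute constants, the sample size and the value of $\gamma_2-1$ in Corollary 1 are thus never larger than those of Delage and Ye (2010), even when $\rho=\infty$. They are smaller by an unbounded factor as $\hat R^2/m$ grows. The value of $\gamma_1$ is at most a constant times the bound in (2) when $\rho=1$, and at most $O(\ln(2m))$ times that bound in general.

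### 3.4. Optimality of the Sample Size

We now show that only the constant in Condition (8) can be improved, in the worst case over supports. We need an elementary estimate.

LEMMA 3. *Suppose that each of $Y_1,\dots,Y_p$ is distributed as the absolute value of a sum of independent fair signs, divided by the square root of their number. Then $\mathbb P(\sum_lY_l\ge p/14)>1/4$.*

*Proof:* We have $\mathbb E[Y_l^2]=1$ and $\mathbb E[Y_l^4]\le3$, so Hölder's inequality gives $\mathbb E[Y_l]\ge1/\sqrt3$. The sum has mean at least $p/\sqrt3$ and second moment at most $p^2$. By the Paley–Zygmund inequality, it exceeds $p/(8\sqrt3)$ with probability at least $(7/8)^2/3>1/4$. □

THEOREM 3. *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $\mathcal S=\{\xi:\|\xi\|_1\le2\}$, $\rho\in[1,\infty]$, $0<\epsilon\le1/40$, and $0<\delta\le1/4$, and define $N$ and $t$ as in Theorem 2. For every sufficiently large $M$, there is a process satisfying Assumptions 1 and 2 for which*

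$$M\ge\frac{c\,\hat L\,(k_N+t)}{\epsilon^2}$$

*always holds, and yet $\bar F$ violates Constraint (1b) with $\gamma_2=1+\epsilon$ with probability greater than $\delta$.*

*Proof:* The process first finds a direction that happens to be under-sampled, and then samples heavily in the orthogonal directions. Put

$$r=\min\{\lfloor\rho\rfloor,\lfloor m/2\rfloor\},\qquad b=\Big\lfloor\log_2\frac mr\Big\rfloor\ge1,\qquad b'=\Big\lfloor\frac1r\log_2\frac1{4\delta}\Big\rfloor,$$

$$n=\lfloor(40\epsilon)^{-2}\rfloor,\qquad a=n(b+b'),\qquad p=r(b+b') .$$

Let $M\ge12mra$, and write $C=\sum_i\mathbb E_{i-1}[\xi_i\xi_i^{\mathsf T}]$ and $G=\sum_i\xi_i\xi_i^{\mathsf T}$.

*The process.* A match between coordinates $l$ and $l'$ consists of $2n$ independent uniform draws from $\{\pm e_l,\pm e_{l'}\}$. The coordinate drawn less often wins, and ties are broken by a fair coin. Run a knockout tournament in each of $r$ disjoint groups of $2^b$ coordinates, and let $\mathcal I$ be the set of champions. Each champion then plays $b'$ extra matches in which $e_{l'}$ is replaced by $0$. At this point coordinate $l$ has contributed some integer $c_l\le a$ to $C_{ll}$, with equality for champions.

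The second stage makes the following draws, each with a fair sign:

- $a$ draws of $\pm e_l$ for each $l\in\mathcal I$;
- $(r+1)a-c_l$ draws of $\pm e_l$ for each $l\notin\mathcal I$;
- $a$ draws of $\pm(e_l-e_{l'})$ for each pair $l<l'$ in $\mathcal I$.

The two stages use at most $6mra\le M/2$ samples. All remaining samples equal $0$.

*Assumption 2.* Let $w$ be the indicator vector of $\mathcal I$. We have $\bar\mu=0$. The matrix $C$ equals $a((r+2)I-ww^{\mathsf T})$ on the coordinates in $\mathcal I$, and $(r+1)aI$ on the others. Its eigenvalues lie in $[2a,2ra]$, also when $r=1$. Thus Assumption 2 holds with $A_0=\operatorname{diag}(1,2raI/M)$.

*The sample size.* The second stage alone shows that $G$ dominates the block matrix equal to $a((r+1)I-ww^{\mathsf T})$ on $\mathcal I$ and to $raI$ elsewhere. Hence $e_l^{\mathsf T}G^{-1}e_l\le2/(ra)$ for all $l$. At least half of the samples vanish, so $\hat\Sigma\succeq G/(2M)$. Since $\|\xi-\hat\mu\|_1\le4$ on $\mathcal S$, we get $\hat R^2\le64M/(ra)$. It follows that

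$$M\ge\hat L\,ra/65=\hat L\,np/65 .$$

Moreover, $N\le4r$ gives $k_N\le4r\ln(em/r)\le10rb$, while $t\le3+r(b'+1)\le4p$. Thus $k_N+t\le14p$. Together with $n\ge1/(3200\epsilon^2)$, this proves the claimed inequality for $M$.

*The violation.* In each match, the winner is drawn $n-Y\sqrt{n/2}$ times, where $Y$ is as in Lemma 3. By symmetry, these margins are independent of the record of wins and losses. With probability $2^{-rb'}\ge4\delta$, the champions win all their extra matches. Given any such record, they have won $p$ matches in total. Lemma 3 then shows that, with conditional probability greater than $1/4$, their total shortfall is at least

$$\frac p{14}\sqrt{\frac n2}\ge\frac{p\sqrt n}{20}\ge2np\,\epsilon .$$

The second stage contributes equally to $C$ and $G$, and $w^{\mathsf T}Cw=2ra=2np$. So with probability greater than $\delta$, we have $w^{\mathsf T}Gw\le(1-\epsilon)w^{\mathsf T}Cw$. On this event, since $\bar\mu=0$,

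$$\mathbb E_{\bar F}\big[(w^{\mathsf T}(\xi-\hat\mu))^2\big]\ge\frac{w^{\mathsf T}Cw}{M}>(1+\epsilon)\frac{w^{\mathsf T}Gw}{M}\ge(1+\epsilon)\,w^{\mathsf T}\hat\Sigma w .\qquad\square$$

REMARK 3. With $\rho\ge m$ and $M=12mra$, this process has $\hat R^2=O(m)$ and $M$ of order at least $m^2/\epsilon^2$. For fixed $\delta$, independent data with the same $\hat R$ need only $O(m\ln m/\epsilon^2)$ samples.

The logarithm in $\gamma_1$ cannot be dropped either. A similar effect was found for regression with adaptive covariates in Lattimore (2023), which suggested the binary search that we use in Appendix A.

PROPOSITION 1. *Let $m\ge2$, $\mathcal S=\{\xi:\|\xi\|_1\le2\}$, and $9\le\rho<\infty$, and fix $\epsilon$ and $\delta$. For every sufficiently large $M$, there is a process satisfying Assumptions 1 and 2 and Condition (8) such that, with probability greater than $1/4$,*

$$(\bar\mu-\hat\mu)^{\mathsf T}\hat\Sigma^{-1}(\bar\mu-\hat\mu)\ge\frac{\lfloor m/2\rfloor\lfloor\log_9\rho\rfloor}{3920\,M} .$$

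## 4. Application to Portfolio Optimization

Consider an investor who chooses weights $x$ in the simplex to maximize the expectation of a piecewise linear concave utility $U(\xi^{\mathsf T}x)$, where $\xi$ is the vector of daily returns. The cost $h(x,\xi)=-U(\xi^{\mathsf T}x)$ meets the conditions of Lemma 1. Two questions remain: how dependence affects a support given by limits on individual returns, and what the data imply about the next day.

### 4.1. Supports Described by Price Limits

Limits on individual returns define a box, for which Theorem 2 with $\kappa=d$ asks for order $\hat R^2m/\epsilon^2$ samples. The obstruction of Theorem 3 is in fact almost absent for such supports.

THEOREM 4. *There is an absolute constant $C_0$ with the following property. Let Assumption 1 hold with*

$$\mathcal S=\{\xi:\ |a_l^{\mathsf T}(\xi-\xi_0)|\le1,\ l=1,\dots,Q\} ,$$

*and put $\ell=\ln(4M+1)$. Then Theorem 2, with $\rho=\infty$, remains true when Condition (8) is replaced by*

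$$M\ge\frac{C_0\,\hat L\,\big(\ell^3\ln(2Q+2)+\ell t\big)}{\epsilon^2} .\tag{12}$$

A box has $Q=m$. The proof, given in Appendix B, combines the sequential covers of Rakhlin et al. (2015) with the localization of Srebro et al. (2010). We do not claim that the powers of $\ell$ are optimal.

### 4.2. A Guarantee for the Next Trading Day

Under arbitrary dependence, the distribution $F_{M+1}$ of the next return may be unrelated to the past, so some link between them must be assumed. The following one constrains only the conditional mean and the next day's covariance.

COROLLARY 2. *Suppose that $F_1,\dots,F_{M+1}$ are supported on $\mathcal S$ and have a common mean. Suppose also that the covariance matrix of $F_{M+1}$ is at most $\beta\ge1$ times that of $\bar F$. Whenever the conclusion of Theorem 2 or Theorem 4 holds,*

$$F_{M+1}\in\mathcal D_1(\mathcal S,\hat\mu,\hat\Sigma,\gamma_1,\beta\gamma_2) .$$

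*The optimal worst case utility under this set is then a lower bound on the next day's conditional expected utility of the optimal portfolio.*

*Proof:* Constraint (1a) is unchanged. The left side of Constraint (1b) is the covariance matrix plus $(\bar\mu-\hat\mu)(\bar\mu-\hat\mu)^{\mathsf T}$. Its value under $F_{M+1}$ is therefore at most $\beta$ times its value under $\bar F$. □

## Appendix A. Proof of Proposition 1

Let $J=\lfloor\log_9\rho\rfloor$, and split the coordinates into $q=\lfloor m/2\rfloor$ planes, ignoring a possible last coordinate. Let $n$ be a large integer. First output each of the vectors $e_l$ and $-e_l$, for $l\le m$, deterministically $n$ times.

Then, in each plane, start from $\theta_1=0$. For $j=1,\dots,J$, draw $\pm(-\theta_j,1)$ with fair signs $9^jn$ times. Let $W_j$ be the sum of these signs and $\sigma_j$ its sign, with $\sigma_j=1$ if $W_j=0$. Set $\theta_{j+1}=\theta_j+\sigma_j3^{-j}$. Finally, complete the sequence with zeros, taking $M$ large enough that they form at least half of it.

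Since $|\theta_j|\le1/2$, all samples lie in $\mathcal S$. We have $\bar\mu=0$, and $G=\sum_i\xi_i\xi_i^{\mathsf T}$ equals $M\,\mathbb E_{\bar F}[\xi\xi^{\mathsf T}]$. Its eigenvalues lie in $[2n,2\cdot9^Jn]$, so Assumption 2 holds. Also $\hat\Sigma\succeq G/(2M)\succeq(n/M)I$, which gives $\hat L\le17M/n$. Condition (8) therefore holds once $n\ge544(k_N+t)/\epsilon^2$.

Let $w$ equal $(1,\theta_{J+1})$ in each plane, and zero in the ignored coordinate. Its inner product with $(-\theta_j,1)$ is $\theta_{J+1}-\theta_j$. This number has sign $\sigma_j$ and magnitude between $\frac123^{-j}$ and $\frac323^{-j}$. Hence

$$w^{\mathsf T}Gw\le q\Big(\frac94nJ+\frac52n\Big)\le5nqJ,\qquad M\,w^{\mathsf T}\hat\mu\ge\frac{\sqrt n}{2}\sum_{\text{planes}}\sum_{j=1}^J\frac{|W_j|}{\sqrt{9^jn}} .$$

By Lemma 3, $Mw^{\mathsf T}\hat\mu\ge\sqrt n\,qJ/28$ with probability greater than $1/4$. On this event,

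$$M\hat\mu^{\mathsf T}\hat\Sigma^{-1}\hat\mu\ge\frac{(Mw^{\mathsf T}\hat\mu)^2}{w^{\mathsf T}Gw}\ge\frac{qJ}{3920} .\qquad\square$$

## Appendix B. Proof of Theorem 4

Put $P=2Q+2$, $s=\ell^3\ln P+\ell t$, $\lambda=\epsilon/10$, and $J=\lfloor\log_4M\rfloor+1\le\ell$. Let $f=(f_1,\dots,f_P)$ list the functions $\pm1$ and $\pm a_l^{\mathsf T}(\xi-\xi_0)$. By linear programming duality, every affine function $u$ with $|u|\le1$ on $\mathcal S$ equals $\pi^{\mathsf T}f$ for some probability vector $\pi$. Only such functions $u$ are considered below.

STEP 1. Enlarge the probability space with vectors $\xi_i'$ that, given $\mathcal F_M$, are independent with distributions $F_i$. Let $\mathcal G_i$ be generated by $\mathcal F_{i-1}$, by $\xi'_1,\dots,\xi'_{i-1}$, and by the unordered pair $\{\xi_i,\xi_i'\}$. Given $\mathcal G_i$, the two orders of this pair are equally likely.

We approximate $u$ at scale $\alpha=2^{-j}$ by multiplicative weights. Start from the uniform vector $\pi'$ and process the pairs in order. As long as a point $\xi$ of the current pair and a sign $\sigma$ satisfy $\sigma(\pi-\pi')^{\mathsf T}f(\xi)>\alpha$, multiply each $\pi'_l$ by $e^{\sigma\alpha f_l(\xi)}$ and normalize.

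By Hoeffding's lemma, each update lowers the relative entropy $\mathrm{KL}(\pi\|\pi')$ by more than $\alpha^2/2$. There are thus at most $2\cdot4^j\ln P$ updates. Record each by its time, its sign, and the lexicographic rank of its point within the pair. The number of possible records is at most $\exp(2\cdot4^j\ell\ln P)$.

For a fixed record, let $\pi_i'$ be the vector obtained after all updates up to time $i$. It is $\mathcal G_i$-measurable. Define $g_i^j(\xi)=(|\pi_i'^{\mathsf T}f(\xi)|-2^{-j})^+$ for $j\ge1$, and $g_i^0=0$. For the records generated by $u$, both points of the $i$-th pair satisfy

$$\big(|u(\xi)|-2^{1-j}\big)^+\le g_i^j(\xi)\le|u(\xi)|,\qquad j=0,\dots,J .\tag{13}$$

STEP 2. Fix $j\in\{1,\dots,J\}$ and records at levels $j$ and $j-1$. Put $\Delta_i^j=(g_i^j)^2-(g_i^{j-1})^2$ and $X_i^j=\Delta_i^j(\xi_i')-\Delta_i^j(\xi_i)$. Each $X_i^j$ is symmetric given $\mathcal G_i$. Since $\cosh y\le e^{y^2/2}$, for any $\theta>0$,

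$$\mathbb E\Big[\exp\Big(\theta\sum_iX_i^j-\frac{\theta^2}2\sum_i(X_i^j)^2\Big)\Big]\le1 .$$

Take $\theta_j=4^j\lambda/(64J)$. By a union bound, with probability at least $1-e^{-t}$, all levels and all pairs of records satisfy

$$\sum_iX_i^j\le\frac{\theta_j}2\sum_i(X_i^j)^2+\frac{4^{j+1}\ell\ln P+t+j}{\theta_j} .\tag{14}$$

Now use the records generated by $u$, and write $T=\sum_iu(\xi_i)^2$ and $T'=\sum_iu(\xi_i')^2$. By (13), $|\Delta_i^j|\le8\cdot2^{-j}|u|$ on the $i$-th pair. The first term on the right of (14) is therefore at most $\lambda(T+T')/J$. The second terms sum over $j$ to $O(s/\lambda)$.

On the left, the sum over $j$ telescopes. By (13) and $4^J>M$,

$$\sum_{j=1}^J\sum_iX_i^j\ge T'-T-4\cdot2^{-J}\sum_i|u(\xi_i')|\ge T'-T-4\sqrt{T'}\ge T'-T-\lambda T'-\frac4\lambda .$$

Hence, for an absolute constant $C_1$, with probability at least $1-e^{-t}$ every $u$ satisfies

$$(1-2\lambda)T'\le(1+2\lambda)T+C_1s/\lambda .\tag{15}$$

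STEP 3. Given $\mathcal F_M$ and a function $u$, the variable $T'$ has mean $\bar T=M\,\mathbb E_{\bar F}[u^2]$ and variance at most $\bar T$. By Cantelli's inequality, with conditional probability at least $1/2$,

$$T'\ge\bar T-\sqrt{\bar T}\ge(1-\lambda)\bar T-\frac1{4\lambda} .$$

Suppose that the data admit a function $u$ that violates

$$(1-3\lambda)\bar T\le(1+2\lambda)T+(C_1+1)s/\lambda .\tag{16}$$

Such a function can be chosen measurably from a countable dense set. It then violates (15) with conditional probability at least $1/2$. Thus (16) holds for all $u$ with probability at least $1-2e^{-t}$.

Apply (16) to $u=v^{\mathsf T}z$ with $\|v\|_{\mathcal S}=1$. Inequality (3) gives $1\le\hat LT/M$, so

$$(1-3\lambda)\bar A\preceq\Big(1+2\lambda+\frac{(C_1+1)s\hat L}{\lambda M}\Big)\hat A .$$

With $C_0=50(C_1+1)$, Condition (12) yields $\bar A\preceq(1+\epsilon)\hat A$. The derivation of (11) uses only this inequality and one more event of probability at least $1-e^{-t}$. The total failure probability is at most $3e^{-t}\le\delta$. □

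## Endnotes

1. As in Delage and Ye (2010), computing $\hat R$ means maximizing a convex function over $\mathcal S$, and this cost is not counted. Any upper bound on $\hat R$ can be used in its place in Theorems 2 and 4.
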